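\documentclass[a4paper,USenglish]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[ruled,noend,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{fact*}{Fact}

\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\EX}{\textsc{ex}}
\newcommand{\MQ}{\textsc{mq}}
\newcommand{\COND}{\textsc{cond}}
\newcommand{\Select}{\textsc{Select}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\err}{\epsilon_{f,\vec x}}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\title{A Square-Root Law for Model Agnostic Explanations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A probabilistic explanation of a black-box prediction is a set of at most $k$ out of $d$ features that determines the prediction with small conditional error. Koriche, Lagniez, Mengel and Tran posed the problem of minimizing this error for an instance drawn from an arbitrary distribution. We determine how many calls to the black box this problem requires. For every fixed $k$, explaining $n \le (d/k)^k$ random instances, each within $\varepsilon$ of its own optimum with confidence $1-\delta$, takes
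$\Theta(\sqrt{n}\, d^{k/2} \ln(1/\delta)/\varepsilon^2)$ calls.
For one instance, the cost thus grows as the square root of the number of candidate explanations. The upper bound uses conditional samples and assumes nothing about the classifier or the distribution. The lower bound allows arbitrary membership queries and a known distribution. We also show that the exponent returns to $k$ if the instance is chosen adversarially, or if only random examples are available.
\end{abstract}

\section{Introduction}

When a classifier is proprietary or expensive to run, each of its evaluations has a price. A model-agnostic explainer learns about the classifier only through such evaluations, so their number is a basic measure of what an explanation costs.

We study this cost for \emph{probabilistic explanations} \cite{BLT21,RSG18,WMHK21}. Given a classifier $f$ on $d$ Boolean features and an instance $\vec x$, an explanation is a set $S$ of features. Its \emph{precision error} is the probability that a random instance agreeing with $\vec x$ on $S$ receives a label other than $f(\vec x)$. Koriche, Lagniez, Mengel and Tran \cite{KLMT24} considered the task of minimizing this error subject to $|S| \le k$, for a small constant $k$. Their formulation has two distinctive traits. The distribution $\D$ defining the error is arbitrary, and the instance to be explained is itself drawn from $\D$.

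The first trait makes the task difficult. There are about $d^k$ candidate explanations, and under an arbitrary distribution they may cover almost disjoint parts of the instance space. Sampling one of them then says nothing about the others, and it seems that each must be tried in turn. The second trait works in the opposite direction. A candidate that covers a large mass can be assessed from ordinary random examples, while one that covers a small mass is rarely a candidate for a random instance.

This leads to the question of the present study: \emph{how many calls to the black box are saved because the instance comes from the distribution that measures precision?}

\subsection{Contributions}

We show that the dependence on $d$ is reduced to exactly its square root. Up to a factor $2^{O(k)}$, the expected number of calls needed to explain $n \le (d/k)^k$ random instances, each within $\varepsilon$ of the optimum with confidence $1-\delta$, is
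\begin{align*}
    \sqrt{n}\,\Bigl(\frac dk\Bigr)^{k/2}\,\frac{\ln(1/\delta)}{\varepsilon^2}
\end{align*}
(Theorem~\ref{thm.main}). For fixed $k$, this is tight up to constants in $n$, $d$, $\varepsilon$ and $\delta$ simultaneously. Without the factor $\ln(1/\delta)$, it is also the complexity of the expected-error objective of \cite{KLMT24}. The best previous distribution-free bound we know is $O(d^k\ln(1/\delta)/\varepsilon^2)$ per instance, obtained by running a best-arm algorithm \cite{EMM06} on all candidates. For example, a near-optimal pair of features can be found with $O(d)$ calls instead of $O(d^2)$.

Our explainer is correct on every instance, and only its cost is averaged. The lower bound holds even if $\D$ is known. For one instance, the exponent $k/2$ persists if the explainer may return $d/8$ features instead of $k$. It also persists under the promise that every instance has a $k$-feature explanation of error zero (Proposition~\ref{prop.perfect}). Finally, the saving requires both queries and a random instance (Theorem~\ref{thm.both}). Table~\ref{table.summary} summarizes these results.

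\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Instances & Access to the black box & Calls \\
\midrule
one, random & random examples & $\Theta(d^k)$\\
one, worst case & conditional samples or queries & $\Theta(d^k)$\\
one, random & conditional samples or queries & $\Theta(d^{k/2})$\\
$n \le (d/k)^k$, random & conditional samples or queries & $\Theta(\sqrt n\, d^{k/2})$\\
\bottomrule
\end{tabular}
\caption{Cost of near-optimal explanations, for fixed $k$ and small fixed $\varepsilon$ and $\delta$. An explainer that only has membership queries is given unlabeled samples of $\D$ for free.}
\label{table.summary}
\end{table}

\subsection{Related Work}

\subsubsection{Probabilistic Explanations.}

When a description of the classifier is available, the obstacle is computational. Finding short probabilistic explanations is intractable for circuits \cite{WMHK21} and even for decision trees \cite{ABRS22}. For black boxes, \textsc{Anchors} \cite{RSG18} combines conditional sampling, a bandit algorithm and a beam search, with no guarantee relative to the best explanation of a given size. Our explainer uses the same kind of conditional samples.

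Koriche et al.\ \cite{KLMT24} fit a rule to $O((k\ln d + \ln(1/\delta))/\varepsilon^2)$ random examples. They compare its precision error with the least \emph{zero-one loss} of a rule, which measures how well a single rule approximates $f$ everywhere. This benchmark can be far above the optimal precision error, as an example in Section~\ref{sec.prelim} shows. We adopt their problem, but our proofs do not use their results.

Other guarantees for black boxes restrict the distribution or the classifier. Blanc, Lange and Tan \cite{BLT21} explain uniformly random instances with a number of features polynomial in the certificate complexity of $f$. Blanc, Koch, Lange and Tan \cite{BKLT22} study the query complexity of exact certificates for monotone functions. More recently, Koriche, Lagniez and Tran \cite{KLT26} bound the conditional error of sparse linear explanations by a multiple of their unconditional error, for a family of product distributions centered at $\vec x$. Koriche and Bounia \cite{KB26} find near-optimal \emph{global} explanations, in which one feature set serves all instances, under product distributions. The cost of evaluating a given explainer from data is studied in \cite{BL24,DFM22}, where explanations of small coverage are identified as the source of difficulty.

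\subsubsection{Best-Arm Identification.}

The closest algorithmic idea is due to Lattimore, Lattimore and Reid \cite{LLR16}. In their causal bandit problem, actions that occur frequently on their own are evaluated by passive observation, and only the rare ones are played. Their bounds concern one fixed set of actions, all of which may be rare. The same split, applied to explanations and averaged over $\vec x$, is what produces the exponent $k/2$ in our upper bound. A direct implementation needs a union bound over the candidates and loses a logarithmic factor. We avoid this loss with a shortlist whose length is chosen by a stopping rule.

Our lower bound uses the standard change of measure for bandits \cite{KCG16,MT04}. Its new ingredient is a distribution under which a constant fraction of \emph{all} instances face about $d^{k/2}$ candidates that must be examined separately.

\section{Preliminaries}
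\label{sec.prelim}

We follow the notation of \cite{KLMT24}. Let $f:\{0,1\}^d \to \{0,1\}$ be a classifier, $\D$ a distribution on $\{0,1\}^d$, and $1 \le k \le d$. A \emph{partial instance} $\vec u \in \{0,1,*\}^d$ \emph{covers} $\vec z$ if $z_j = u_j$ whenever $u_j \ne *$, and its \emph{mass} is the probability that it covers $\vec z \sim \D$. For $S \subseteq [d]$, the partial instance $\vec x_S$ equals $\vec x$ on $S$ and $*$ elsewhere. For $\vec x$ in the support of $\D$, the precision error, its optimum, and the \emph{excess error} are
\begin{gather*}
    \err(S) = \Prob_{\vec z \sim \D}[f(\vec z) \ne f(\vec x) \mid \vec z_S = \vec x_S],\\
    \opt_k(\vec x) = \min_{|S| \le k} \err(S), \qquad
    \Delta(\vec x,S) = \err(S) - \opt_k(\vec x).
\end{gather*}
A \emph{candidate} is a set of at most $k$ features, and a \emph{pattern} is a partial instance with at most $k$ defined entries. Their respective numbers are
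\begin{align*}
    M = \sum_{j=0}^k \binom dj \le \Bigl(\frac{ed}{k}\Bigr)^k
    \qquad\text{and}\qquad
    N = \sum_{j=0}^k 2^j\binom dj \le \Bigl(\frac{2ed}{k}\Bigr)^k .
\end{align*}

We consider three oracles. The example oracle \EX{} returns $(\vec z,f(\vec z))$ with $\vec z \sim \D$. The conditional oracle $\COND(\vec u)$ does the same with $\vec z$ conditioned on being covered by a partial instance $\vec u$ of positive mass. The membership oracle $\MQ(\vec z)$ returns $f(\vec z)$. Each call evaluates $f$ once, and the \emph{cost} of an explainer is its total number of calls. An explainer that knows $\D$, or can draw unlabeled samples from it, can simulate any call by rejection sampling followed by one membership query. Our results therefore also give the membership query complexity in these two settings.

An explainer for $n$ instances receives independent unlabeled instances $\vec x_1,\dots,\vec x_n$ drawn from $\D$, calls the oracles adaptively, and returns candidates $S_1,\dots,S_n$. It is \emph{$(\varepsilon,\delta)$-accurate} if
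\begin{align}
    \label{eq.accurate}
    \frac1n\sum_{i=1}^n \Prob[\Delta(\vec x_i,S_i) > \varepsilon] \le \delta,
\end{align}
and \emph{$\varepsilon$-accurate in expectation} if $\frac1n\sum_i \E[\Delta(\vec x_i,S_i)] \le \varepsilon$. For $n=1$, the latter means solving Problem~(2) of \cite{KLMT24} within an additive $\varepsilon$. Let $Q(n,\varepsilon,\delta)$ be the infimum of all $q$ such that some explainer is $(\varepsilon,\delta)$-accurate with expected cost at most $q$ for every pair $(f,\D)$. Define $\bar Q(n,\varepsilon)$ in the same way for accuracy in expectation. By Markov's inequality,
\begin{align}
    \label{eq.markov}
    \varepsilon\text{-accuracy in expectation implies }(1000\varepsilon,10^{-3})\text{-accuracy.}
\end{align}

Once $f(\vec x)$ is known, a call to $\COND(\vec x_S)$ yields a Bernoulli variable of mean $\err(S)$. Candidates can thus be treated as the arms of a bandit, and we use the following results.

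\begin{fact*}
Consider $\ell$ Bernoulli arms with unknown means, and let $\alpha \in (0,1)$ and $\beta \in (0,1/2]$.
\begin{enumerate}
\item[(i)] Median elimination \cite{EMM06} makes $O(\ell\alpha^{-2}\ln(1/\beta))$ pulls and, with probability at least $1-\beta$, returns an arm whose mean exceeds the minimum by at most $\alpha$.
\item[(ii)] With $O(\ell\alpha^{-2})$ pulls, one can return an arm whose mean exceeds the minimum by at most $\alpha$ in expectation.
\end{enumerate}
\end{fact*}
Part (ii) follows from the $O(\sqrt{\ell T})$ bound on the expected regret of \textsc{Moss} over $T \ge \ell$ rounds \cite{AB09}, by returning the arm played in a uniformly random round. We write $\Select(S_1,\dots,S_\ell;\alpha,\beta)$ for the procedure in (i).

\paragraph{Note.} To see how $\opt_k$ differs from the benchmark of \cite{KLMT24}, let $\D$ be uniform and let $f$ return the data bit selected by $k-1$ address bits. Then $\opt_k(\vec x) = 0$ for all $\vec x$. However, a rule whose body mentions $j$ data bits has advantage at most $j2^{-j}2^{-(k-1)} \le 2^{-k}$ over a random guess. Every rule therefore has zero-one loss at least $1/2 - 2^{-k}$.

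\section{The Framework}

Our explainer draws one sample of $m$ examples, which is shared by all instances. For a given instance, it uses this sample to rank the candidates, and spends conditional samples only at the top of the ranking. Throughout this section, $\varepsilon \in (0,1)$, $\delta \in (0,1/2]$, and
\begin{align*}
    \alpha = \frac{\varepsilon}{6}, \qquad s = \Bigl\lceil \frac{\ln(8/\delta)}{2\alpha^2} \Bigr\rceil .
\end{align*}
In particular, $s \ge \alpha^{-2}$ and $e^{-2\alpha^2 s} \le \delta/8$.

\subsection{From Examples to Scores}

Fix an instance $\vec x$ and a candidate $S$. If $\vec x_S$ covers at least $s$ of the $m$ examples, the \emph{score} $\sigma(S)$ is the fraction of the covered examples whose label differs from $f(\vec x)$. Otherwise, we optimistically set $\sigma(S) = 0$. We call $S$ \emph{misleading} if $\sigma(S) < \err(S) - \alpha$, and we let $B(\vec x)$ be the number of misleading candidates.

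\begin{lemma}
\label{lemma.misleading}
If $\vec x \sim \D$ is independent of the sample, then $\E[B(\vec x)] \le Ns/(m+1)$.
\end{lemma}

Informally, a pattern of mass well above $s/m$ is unlikely to be misjudged, and a pattern of smaller mass is unlikely to cover $\vec x$. Either way, it contributes at most about $s/m$ to the expectation.

\begin{proof}
Let $\vec u$ be a pattern of mass $p>0$, and let $m_{\vec u}$ be the number of examples it covers. We use the identity underlying Good--Turing estimation \cite{Good53}: for $0 \le t \le m$,
\begin{align}
    \label{eq.good}
    p\,\Prob[m_{\vec u} = t] = \frac{t+1}{m+1}\binom{m+1}{t+1}p^{t+1}(1-p)^{m-t}.
\end{align}
Summing over $t$ shows that, for every nonnegative function $\varphi$,
\begin{align}
    \label{eq.phi}
    p\,\E[\varphi(m_{\vec u})] \le \frac{1}{m+1}\,\sup_{t \ge 0}\,(t+1)\varphi(t).
\end{align}

The score and the error of $S$ depend on $\vec x$ only through the pair $(\vec x_S, f(\vec x))$, so we may speak of a misleading pair $(\vec u,y)$. Given $m_{\vec u} = t$, the covered examples are $t$ independent draws from $\COND(\vec u)$. By Hoeffding's inequality, $(\vec u,y)$ is then misleading with probability at most $\varphi(t)$, where $\varphi(t) = 1$ for $t<s$ and $\varphi(t) = e^{-2\alpha^2 t}$ for $t \ge s$. We have $(t+1)\varphi(t) \le s$ for all $t$. This is clear for $t<s$, and for $t \ge s$ it follows from $(t+1)e^{-2\alpha^2t} \le 2te^{-t/s} \le 2s/e$. By independence,
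\begin{align*}
    \E[B(\vec x)] = \sum_{\vec u}\sum_{y \in \{0,1\}} \Prob[\vec u \text{ covers } \vec x,\ f(\vec x) = y]\;\Prob[(\vec u,y)\text{ is misleading}],
\end{align*}
where $\vec u$ ranges over the patterns of positive mass. By (\ref{eq.phi}), each pattern contributes at most $s/(m+1)$.
\end{proof}

\subsection{Building a Shortlist via Conditional Sampling}

The explainer knows neither which candidates are misleading nor how many there are. Algorithm~\ref{alg.main} doubles the length of a shortlist until conditional samples confirm that some member is about as good as the last score on the list.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Explaining $\vec x$, given the shared sample.}
\label{alg.main}
Query $f(\vec x)$, and order the candidates so that $\sigma(S_1) \le \dots \le \sigma(S_M)$\;
\For{$r = 0,1,2,\dots$}{
    $\ell \leftarrow \min(2^r,M)$\;
    \lIf{$\ell = M$}{leave the loop}
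    $T_r \leftarrow \Select(S_1,\dots,S_\ell;\alpha,1/8)$\;
    $\hat e_r \leftarrow$ empirical error of $T_r$ on $2^r s$ fresh calls to $\COND(\vec x_{T_r})$\;
    \lIf{$\hat e_r \le \sigma(S_\ell) + 3\alpha$}{leave the loop}
}
\Return $\Select(S_1,\dots,S_\ell;\alpha,\delta/2)$\;
\end{algorithm}

\begin{lemma}
\label{lemma.sound}
Fix any $m \ge 0$ and any $\vec x$ in the support of $\D$. For the final value of $\ell$, let $\Gamma = \min_{i \le \ell}\Delta(\vec x,S_i)$. Then, over the sample and the run of the algorithm,
$\Prob[\Gamma > 5\alpha] \le \delta/2$ and $\E[\Gamma] \le 5\alpha$.
\end{lemma}

The proof relies on a single score, that of an optimal candidate. This is why no union bound over the candidates appears.

\begin{proof}
Fix an optimal candidate $S^*$ before the sample is drawn, and define
\begin{align*}
    X = \bigl(\sigma(S^*) - \opt_k(\vec x)\bigr)_+, \qquad Y_r = \bigl(\err(T_r) - \hat e_r\bigr)_+,
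\end{align*}
with $Y_r = 0$ if $\hat e_r$ is never computed. If $S^*$ is on the final shortlist, then $\Gamma = 0$. Otherwise, the loop ended because the test on $\hat e_r$ succeeded in some round $r$, and $\sigma(S_\ell) \le \sigma(S^*)$. Hence
\begin{align*}
    \err(T_r) \le \hat e_r + Y_r \le \sigma(S^*) + 3\alpha + Y_r \le \opt_k(\vec x) + 3\alpha + X + Y_r .
\end{align*}
In both cases, $\Gamma \le 3\alpha + X + \max_r Y_r$.

Given the number of examples covered by $\vec x_{S^*}$, the score $\sigma(S^*)$ is either $0$ or an average of at least $s$ independent Bernoulli variables of mean $\opt_k(\vec x)$. So Hoeffding's inequality gives $\Prob[X>\alpha] \le \delta/8$. Similarly, $\Prob[Y_r>\alpha] \le (\delta/8)^{2^r} \le (\delta/8)^{r+1}$. These probabilities sum to at most $\delta/8 + \delta/7 < \delta/2$.

The positive part of the deviation of an average of $t$ independent Bernoulli variables from its mean has expectation at most $1/(4\sqrt t)$, and so does the negative part. Since $s \ge \alpha^{-2}$,
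\begin{align*}
    \E[\Gamma] \le 3\alpha + \frac\alpha4 + \frac\alpha4\sum_{r \ge 0}2^{-r/2} \le 5\alpha,
\end{align*}
as claimed.
\end{proof}

\begin{lemma}
\label{lemma.cost}
Given $\vec x$ and the sample, the expected number of calls made by Algorithm~\ref{alg.main} is $O(s(B(\vec x)+1))$.
\end{lemma}

\begin{proof}
Round $r$ costs $O(2^r s)$, including the final selection if it is the last round. Let $r_0 \ge 0$ be the least integer with $2^{r_0} > B(\vec x)$, so that $2^{r_0} \le 2(B(\vec x)+1)$. Consider a round $r \ge r_0$ with $\ell < M$. Some $S_i$ with $i \le \ell$ is not misleading, and it satisfies $\err(S_i) \le \sigma(S_\ell) + \alpha$. Whatever happened in earlier rounds, we therefore have $\err(T_r) \le \sigma(S_\ell) + 2\alpha$ with probability at least $7/8$. Moreover, $\hat e_r \le \err(T_r) + \alpha$ with probability at least $7/8$. Thus every round $r \ge r_0$ ends the loop with conditional probability at least $3/4$. The expected cost is at most
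\begin{align*}
    O(s)\Bigl(\sum_{r \le r_0}2^r + \sum_{j \ge 1}2^{r_0+j}4^{-j}\Bigr) = O(2^{r_0}s),
\end{align*}
which proves the lemma.
\end{proof}

\subsection{From Shortlists to Explanations}

The three lemmas give the upper bound, in which all hidden constants are absolute.

\begin{theorem}
\label{thm.upper}
For all $f$, $\D$ and $m$, and every $\vec x$ in the support of $\D$, Algorithm~\ref{alg.main} returns a candidate of excess error at most $\varepsilon$ with probability at least $1-\delta$. For $\vec x \sim \D$, it makes $O(s + Ns^2/(m+1))$ calls in expectation, in addition to the $m$ shared examples. Moreover, for $1 \le n \le N$,
\begin{align*}
    Q(n,\varepsilon,\delta) = O\Bigl(\sqrt{nN}\,\frac{\ln(1/\delta)}{\varepsilon^2}\Bigr)
    \qquad\text{and}\qquad
    \bar Q(n,\varepsilon) = O\Bigl(\frac{\sqrt{nN}}{\varepsilon^2}\Bigr).
\end{align*}
\end{theorem}

\begin{proof}
By Lemma~\ref{lemma.sound} and part (i) of the Fact, the excess error is at most $6\alpha = \varepsilon$ with probability at least $1-\delta$. The expected cost follows from Lemmas~\ref{lemma.misleading} and~\ref{lemma.cost}. For $n$ instances, take $m = \lceil s\sqrt{nN}\rceil$. The total expected cost is then
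\begin{align*}
    m + O\bigl(ns + nNs^2/m\bigr) = O\bigl(s\sqrt{nN}\bigr).
\end{align*}
For $\bar Q$, set $\delta = 1/2$ and use part (ii) of the Fact for the final selection. The cost analysis is unchanged, and the expected excess error is at most $\E[\Gamma] + \alpha \le \varepsilon$.
\end{proof}

\paragraph{Note.} The argument only uses the fact that the patterns are $N$ subsets of the instance space. It applies equally to any finite family of rule bodies that covers this space, such as conjunctions of intervals over discretized attributes. The theorem bounds calls to the black box and not running time, since ranking the candidates still takes time at least $M$.

\section{Lower Bounds}

We now construct distributions on which the above explainer is optimal. The explainer is allowed to know $\D$ in this section, so we may assume that all its calls are membership queries.

\subsection{From Graphs to Distributions}

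The construction encodes a disjoint union of complete bipartite graphs in such a way that every edge is cut out by $k$ features. Let $g,b \ge 1$ and $a \ge 6$ be integers with $kgba \le d$. The \emph{left vertices} are the pairs $(\vec c,\vec\lambda) \in [g]^k \times [b]^k$. The \emph{right vertices}, which form a separate set, are the pairs $(\vec c,\vec\rho) \in [g]^k \times [a]^k$. In both cases, $\vec c$ is the \emph{group} of the vertex.

There are $kgba$ \emph{structural} features, indexed by $(i,c,\lambda,\rho) \in [k]\times[g]\times[b]\times[a]$. Those with first index $i$ form \emph{block} $i$. The feature $(i,c,\lambda,\rho)$ has value $1$ exactly on
\begin{itemize}
\item the left vertices $(\vec c,\vec\lambda)$ with $c_i = c$ and $\lambda_i = \lambda$, and
\item the right vertices $(\vec c,\vec\rho)$ with $c_i = c$ and $\rho_i = \rho$.
\end{itemize}
Distinct vertices receive distinct vectors of structural features. The remaining features are \emph{padding}. The distribution $\D_{g,b,a}$ chooses a uniformly random vertex and independent uniform padding bits, and we say that the resulting instance \emph{lies at} this vertex. All our classifiers are $0$ outside the support.

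Let $V(\vec x,S)$ be the set of vertices that agree with $\vec x$ on the structural features in $S$. Conditionally on $\vec z_S = \vec x_S$, the vertex of $\vec z$ is uniform in $V(\vec x,S)$. A \emph{line in direction $i$} is a set of vertices obtained from a left vertex by varying $\lambda_i$, or from a right vertex by varying $\rho_i$. The lines in direction $i$ partition the vertices, and each of them lies within one group.

\begin{lemma}
\label{lemma.geometry}
Let $\vec x$ lie at the left vertex $(\vec c,\vec\lambda)$. For $\vec\rho \in [a]^k$, define $S_{\vec\rho} = \{(i,c_i,\lambda_i,\rho_i) : i \in [k]\}$.
\begin{enumerate}
\item[(i)] The set $V(\vec x,S_{\vec\rho})$ consists of the left vertex $(\vec c,\vec\lambda)$ and the right vertex $(\vec c,\vec\rho)$.
\item[(ii)] If a candidate $S$ is not of the form $S_{\vec\rho}$, there is an $i$ such that every line in direction $i$ that meets $V(\vec x,S)$ has at most one vertex outside $V(\vec x,S)$.
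\end{enumerate}
\end{lemma}

In other words, an explanation either selects one neighbor of $\vec x$ or is diluted along almost complete lines.

\begin{proof}
Part (i) follows from the definition of the features. For (ii), call a structural feature \emph{active} if it has value $1$ on $\vec x$. The active features of block $i$ are those of the form $(i,c_i,\lambda_i,\cdot)$. If $S$ contained an active feature in every block, it would be some $S_{\vec\rho}$. So there are $j \ge 1$ blocks in which $S$ has no active feature. The other blocks account for at least $k-j$ elements of $S$. Hence one of these $j$ blocks, say block $i$, contains at most one element of $S$.

Along a line in direction $i$, the features of the other blocks are constant. The element of $S$ in block $i$, if there is one, has value $0$ on $\vec x$ and value $1$ on at most one vertex of the line. This proves (ii).
\end{proof}

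The lemma already yields the exponent $k/2$, even when perfect explanations exist.

\begin{proposition}
\label{prop.perfect}
Let $a \ge 6$ be even, $ka^2 \le d$, and $\D = \D_{1,a,a}$. For every explainer for one instance that always makes at most $q$ calls, there is a classifier $f$ such that $\opt_k(\vec x) = 0$ on the whole support of $\D$, and yet the returned candidate $S$ satisfies
\begin{align*}
    \E[\err(S)] \ge \frac1{10}\Bigl(1 - \frac{q+1}{a^k}\Bigr).
\end{align*}
\end{proposition}

\begin{proof}
We omit the unique group from the notation. For $\vec\theta \in [a]^k$, let $f_{\vec\theta}$ equal $1$ at the left vertices with $\sum_i\lambda_i$ even and at the right vertex $\vec\theta$, and $0$ elsewhere. Every vertex has a vertex with the same label on the opposite side. The pattern of Lemma~\ref{lemma.geometry}(i) covers exactly these two vertices, so $\opt_k = 0$ on the support.

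With probability $1/4$, the instance $\vec x$ lies at a left vertex of label $1$. Fix such an $\vec x$ and the random choices of the explainer. Run the explainer on the classifier that has the same left labels and is $0$ at all right vertices. It queries at most $q$ right vertices, and its output $S$ equals $S_{\vec\rho}$ for at most one $\vec\rho$. For all but $q+1$ values of $\vec\theta$, the run on $f_{\vec\theta}$ is therefore identical and $S \ne S_{\vec\theta}$.

Consider such a $\vec\theta$. If $S = S_{\vec\rho}$ for some $\vec\rho$, its error is $1/2$. Otherwise, Lemma~\ref{lemma.geometry}(ii) applies. Every line has $a$ vertices, at least half of which have label $0$, so the error is at least $(a/2-1)/(a-1) \ge 2/5$. Averaging over $\vec\theta$ completes the proof.
\end{proof}

\subsection{From Explanations to Biased Coins}

To obtain the dependence on $n$, $\varepsilon$ and $\delta$, we use the padding to turn each vertex into a coin, and we hide at most one biased coin in each group. We assume that
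\begin{align}
    \label{eq.range}
    0 < \varepsilon \le \frac1{64}, \qquad 0 < \delta \le 10^{-3}, \qquad \frac{\ln(1/\delta)}{\varepsilon^2} \le 2^{d/4}.
\end{align}
A condition like the last one is unavoidable, since $2^d$ queries determine $f$.

\begin{lemma}
\label{lemma.coins}
Assume (\ref{eq.range}). Let $a \ge 8$, $kgba \le d/2$, $\D = \D_{g,b,a}$ and $n = g^k$. Suppose that $n$ instances are drawn independently, either from $\D$ with $b=a$, or from $\D$ conditioned on lying at a left vertex. If an explainer satisfies (\ref{eq.accurate}) for every $f$, then for some $f$ its expected cost is at least
\begin{align*}
    10^{-5}\,(ga)^k\,\frac{\ln(1/\delta)}{\varepsilon^2}.
\end{align*}
This holds even if the labels of the instances are given for free. When $g=1$, it also holds if the explainer may return sets of up to $d/8$ features, their errors still being compared with $\opt_k$.
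\end{lemma}

The idea is that a good explanation must single out the biased coin of its group. In a group that has no such coin, the explainer is then forced to test most of the right vertices.

\begin{proof}
Note that $d \ge 16k$. Put $\gamma = 16\varepsilon \le 1/4$. Independently for each group $\vec c$, let $\theta_{\vec c}$ be $\bot$ with probability $1/2$, and uniform in $[a]^k$ otherwise. In the second case, the right vertex $(\vec c,\theta_{\vec c})$ is \emph{marked}. Given $\theta$, draw the values of $f$ on the support independently, with mean $1/2+\gamma$ at marked vertices and $1/2$ at all others. We bound the cost averaged over this random $f$. We may assume that the explainer never asks for a value that it already has.

\smallskip\noindent\emph{Step 1: errors are close to their means.}
Call $f$ \emph{regular} if, for every vertex and every assignment to at most $d/8$ padding features, the average of $f$ over the corresponding instances is within $\varepsilon$ of its mean given $\theta$. There are at most $3^d$ such averages, each over at least $2^{3d/8}$ instances. By Hoeffding's inequality and (\ref{eq.range}),
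\begin{align*}
    \Prob[f\text{ is not regular}] \le 2\cdot3^d\exp\bigl(-2\varepsilon^22^{3d/8}\bigr) \le 2\cdot 3^d\,\delta^{\,2^{1+d/8}} \le \delta .
\end{align*}
The last step uses $2^{1+d/8} - 1 \ge d/3$ for $d \ge 16$, and $\delta^{d/3} \le 10^{-d}$. Let $\mu(\vec x,S)$ be the fraction of marked vertices in $V(\vec x,S)$. If $f$ is regular, $f(\vec x) = 1$ and $|S| \le d/8$, then
\begin{align}
    \label{eq.regular}
    \bigl|\err(S) - \bigl(\tfrac12 - \gamma\mu(\vec x,S)\bigr)\bigr| \le \varepsilon .
\end{align}

\smallskip\noindent\emph{Step 2: good explanations locate the marked vertex.}
Let $\vec x$ lie at a left vertex of group $\vec c$. Say that $S$ \emph{points to} $\vec\rho$ if $V(\vec x,S)$ contains the right vertex $(\vec c,\vec\rho)$ and at most three vertices of group $\vec c$ in total. One of these is the vertex of $\vec x$, so $S$ points to at most two values of $\vec\rho$.

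Suppose that $f$ is regular, $f(\vec x) = 1$ and $\theta_{\vec c} \ne \bot$, and let $S$ be a permitted output with $\Delta(\vec x,S) \le \varepsilon$. We claim that $S$ points to $\theta_{\vec c}$. By Lemma~\ref{lemma.geometry}(i) and (\ref{eq.regular}), we have $\opt_k(\vec x) \le 1/2 - \gamma/2 + \varepsilon$. A second use of (\ref{eq.regular}) gives
\begin{align*}
    \mu(\vec x,S) \ge \frac12 - \frac{3\varepsilon}{\gamma} > \frac14 .
\end{align*}
Each group has at most one marked vertex. Hence some group $\vec c'$ has its marked vertex in $V(\vec x,S)$ and at most three vertices there in total. If $g=1$, then $\vec c' = \vec c$. Otherwise $|S| \le k$. Case (ii) of Lemma~\ref{lemma.geometry} is then impossible, because the line through the marked vertex would put at least $a-1>3$ vertices of group $\vec c'$ in $V(\vec x,S)$. So $S$ is some $S_{\vec\rho}$, and again $\vec c' = \vec c$. This proves the claim.

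\smallskip\noindent\emph{Step 3: the explainer as a test.}
Let $H_{\vec c}$ be the event that exactly one of the $n$ instances lies in group $\vec c$, and that this instance lies at a left vertex and has label $1$. This event is independent of $\theta$. Its probability $h$ is the same for all $n$ groups, and
$h \ge \frac14(1-1/n)^{n-1} \ge 1/(4e) > 1/11$.

Write $\Prob_{\vec c,\bot}$ for probability conditioned on $H_{\vec c}$ and $\theta_{\vec c} = \bot$, and $\Prob_{\vec c,\vec\rho}$ for probability conditioned on $H_{\vec c}$ and $\theta_{\vec c} = \vec\rho$. On $H_{\vec c}$, let $E_{\vec c,\vec\rho}$ be the event that the set returned for the instance of group $\vec c$ points to $\vec\rho$. With averages taken over all $(\vec c,\vec\rho) \in [g]^k\times[a]^k$, define
\begin{align*}
    p = \operatorname{avg}\,\Prob_{\vec c,\bot}[E_{\vec c,\vec\rho}],
    \qquad
    \beta = 1 - \operatorname{avg}\,\Prob_{\vec c,\vec\rho}[E_{\vec c,\vec\rho}].
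\end{align*}
A set points to at most two values, so $p \le 2/a^k \le 1/4$.

Now count the groups $\vec c$ for which $H_{\vec c}$ holds, $\theta_{\vec c} \ne \bot$, and $E_{\vec c,\theta_{\vec c}}$ fails. Their expected number is $nh\beta/2$. If $f$ is regular, Step~2 shows that each of them contains an instance whose excess error is above $\varepsilon$. By (\ref{eq.accurate}) and Step~1, we get $nh\beta/2 \le 2n\delta$, and so $\beta \le 44\delta$.

\smallskip\noindent\emph{Step 4: change of measure.}
Let $\tau_{\vec c,\vec\rho}$ be the number of queries at the right vertex $(\vec c,\vec\rho)$, and let $\kl$ denote the binary relative entropy. The instances, the random choices of the explainer and the values of $f$ away from this vertex have the same joint law under $\Prob_{\vec c,\bot}$ and $\Prob_{\vec c,\vec\rho}$. Given all of these, the values of $f$ at this vertex are independent, with mean $1/2$ under the first measure and $1/2+\gamma$ under the second. On $H_{\vec c}$ no instance lies at this vertex, so these values are seen only through queries. The chain rule and the data processing inequality, as in \cite[Lemma~1]{KCG16}, give
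\begin{align*}
    \kl\bigl(\Prob_{\vec c,\bot}[E_{\vec c,\vec\rho}],\Prob_{\vec c,\vec\rho}[E_{\vec c,\vec\rho}]\bigr)
    \le \kl\bigl(\tfrac12,\tfrac12+\gamma\bigr)\,\E_{\vec c,\bot}[\tau_{\vec c,\vec\rho}]
    \le 3\gamma^2\,\E_{\vec c,\bot}[\tau_{\vec c,\vec\rho}],
\end{align*}
where we used $\kl(\frac12,\frac12+\gamma) = -\frac12\ln(1-4\gamma^2)$ and $\gamma \le 1/4$. By joint convexity of $\kl$,
\begin{align*}
    3\gamma^2\operatorname{avg}\,\E_{\vec c,\bot}[\tau_{\vec c,\vec\rho}]
    &\ge \kl(p,1-\beta) \ge (1-p)\ln\frac1\beta - \ln2\\
    &\ge \frac34\ln\frac1{44\delta} - \ln2 \ge \frac15\ln\frac1\delta,
\end{align*}
since $\delta \le 10^{-3}$. Finally, the expected cost is at least
\begin{align*}
    \sum_{\vec c,\vec\rho}\E[\tau_{\vec c,\vec\rho}]
    \ge \frac h2\sum_{\vec c,\vec\rho}\E_{\vec c,\bot}[\tau_{\vec c,\vec\rho}]
    \ge \frac{(ga)^k\ln(1/\delta)}{330\,\gamma^2},
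\end{align*}
and $330\gamma^2 \le 10^5\varepsilon^2$.
\end{proof}

\subsection{From Coins to Tight Bounds}

It remains to choose $g$, $b$ and $a$. For $n$ instances, we take about $n$ groups, each a balanced complete bipartite graph that is as large as the number of features allows.

\begin{theorem}
\label{thm.main}
There is an absolute constant $C$ such that the following holds for $d \ge 128k$ and $1 \le n \le (d/k)^k$. Put $R = \sqrt n\,(d/k)^{k/2}$. Under (\ref{eq.range}),
\begin{align*}
    10^{-5}\,26^{-k}\,R\,\frac{\ln(1/\delta)}{\varepsilon^2}
    \;\le\; Q(n,\varepsilon,\delta) \;\le\;
    C\,(2e)^{k/2}\,R\,\frac{\ln(1/\delta)}{\varepsilon^2}.
\end{align*}
For $2^{-d/8} \le \varepsilon \le 10^{-5}$,
\begin{align*}
    10^{-11}\,26^{-k}\,\frac{R}{\varepsilon^2}
    \;\le\; \bar Q(n,\varepsilon) \;\le\;
    C\,(2e)^{k/2}\,\frac{R}{\varepsilon^2}.
\end{align*}
The lower bounds hold for explainers that know $\D$. For $n=1$, the first one improves to $10^{-5}\lfloor\sqrt{d/(2k)}\rfloor^k\ln(1/\delta)/\varepsilon^2$, even for explainers that may return up to $d/8$ features.
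\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm.upper}, since $(d/k)^k \le N \le (2ed/k)^k$. For the lower bound on $Q$, let
\begin{align*}
    g = \Bigl\lfloor\min\Bigl(n^{1/k},\frac{d}{128k}\Bigr)\Bigr\rfloor,
    \qquad
    a = b = \Bigl\lfloor\sqrt{\frac{d}{2kg}}\Bigr\rfloor .
\end{align*}
Then $g \ge 1$, $g^k \le n$, $a \ge 8$ and $kga^2 \le d/2$. Since $n^{1/k} \le d/k$, we also have $g \ge n^{1/k}/256$. Therefore
\begin{align*}
    ga \ge \frac89\sqrt{\frac{gd}{2k}} \ge \frac1{26}\sqrt{\frac{n^{1/k}d}{k}},
\end{align*}
that is, $(ga)^k \ge 26^{-k}R$.

An $(\varepsilon,\delta)$-accurate explainer for $n$ instances of $\D_{g,a,a}$ yields one for $g^k$ instances with the same expected cost. Indeed, it suffices to add $n-g^k$ unlabeled draws from this known distribution and to shuffle the list uniformly. Lemma~\ref{lemma.coins} now gives the bound on $Q$. When $n=1$ we have $g=1$, which gives the last assertion. The bound on $\bar Q$ follows from (\ref{eq.markov}), because the pair $(1000\varepsilon,10^{-3})$ satisfies (\ref{eq.range}).
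\end{proof}

\paragraph{Note.} The trade-off in Theorem~\ref{thm.upper} between shared and individual calls is also optimal. Suppose that an $(\varepsilon,\delta)$-accurate explainer makes $m$ calls of any kind before seeing the instance, and $q$ calls in expectation afterwards, with $1 \le q \le m \le q(d/k)^k$. It can explain $n = \lfloor m/q\rfloor \ge m/(2q)$ instances at expected cost at most $2m$. Under the hypotheses of Theorem~\ref{thm.main}, squaring the lower bound gives
\begin{align*}
    mq \ge 2^{-O(k)}\Bigl(\frac dk\Bigr)^k\frac{\ln^2(1/\delta)}{\varepsilon^4},
\end{align*}
while Algorithm~\ref{alg.main} achieves $mq = O(Ns^2)$ for all $m \le Ns$.

\medskip
Two other choices of the parameters show that neither queries nor a random instance suffice on their own. They correspond to a single large star and to many small groups.

\begin{theorem}
\label{thm.both}
Let $d \ge 128k$.
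\begin{enumerate}
\item[(i)] Assume (\ref{eq.range}). Suppose that an explainer achieves excess error at most $\varepsilon$ with probability at least $1-\delta$, for all $f$, $\D$ and every $\vec x$ in the support. Then its expected cost on some such triple is at least $10^{-5}\lfloor d/(2k)\rfloor^k\ln(1/\delta)/\varepsilon^2$. A cost of $O(M\ln(1/\delta)/\varepsilon^2)$ suffices.
\item[(ii)] Let $2^{-d/8} \le \varepsilon \le 10^{-5}$. Suppose that an explainer for one random instance uses only $f(\vec x)$ and $m$ calls to \EX{}, and is $\varepsilon$-accurate in expectation for all $f$ and $\D$. Then $m \ge 10^{-11}(8\lfloor d/(128k)\rfloor)^k/\varepsilon^2$. A sample of size $m = \lceil 2N/\varepsilon^2\rceil$ suffices.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), apply Lemma~\ref{lemma.coins} with $g=b=1$ and $a = \lfloor d/(2k)\rfloor$, drawing the instance at the left vertex. Some instance costs at least as much as the average. The upper bound is part (i) of the Fact, applied to all $M$ candidates.

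For the lower bound in (ii), take $a=b=8$ and $g = \lfloor d/(128k)\rfloor$. When their labels are free, $g^k$ instances can be explained from one common sample, at total cost $m$. The bound follows from (\ref{eq.markov}) and Lemma~\ref{lemma.coins}.

For the upper bound, let $\hat e(S)$ be the empirical error of $S$ on the examples covered by $\vec x_S$, or $1/2$ if there are none. Return a candidate $\hat S$ minimizing $\hat e$. When $t$ examples are covered, the mean squared error of this estimate is at most $\varphi(t) = 1/(2(t+1))$. Summing (\ref{eq.phi}) over the patterns, as in Lemma~\ref{lemma.misleading}, gives
\begin{align*}
    \E\Bigl[\sum_{|S| \le k}\bigl(\hat e(S) - \err(S)\bigr)^2\Bigr] \le \frac{N}{2(m+1)}.
\end{align*}
Since $\Delta(\vec x,\hat S) \le 2\max_S|\hat e(S) - \err(S)|$, Jensen's inequality yields $\E[\Delta(\vec x,\hat S)] \le \sqrt{2N/(m+1)} \le \varepsilon$.
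\end{proof}

\section{Conclusion}

Drawing the instance from the distribution that measures precision lowers the number of black-box calls for a near-optimal explanation from order $d^k$ to order $d^{k/2}$. Explaining $n \le (d/k)^k$ such instances costs only $\sqrt n$ times more. These rates require no assumption on the classifier or the distribution, and for every fixed $k$ they are optimal up to a constant factor. Our upper and lower bounds differ by a factor exponential in $k$, and the exact dependence on $k$ remains open.

\end{document}
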